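# A short proof of Fabian's theorem on asymptotic normality in stochastic approximation

Claude

*Autonomous unpublished manuscript*

**1. Summary and introduction.** Theorem 2.2 of Fabian (1968) gives the normal limit law of a linear recursion with steps $n^{-\alpha}$, $0<\alpha\le 1$, and convergent random coefficients. The limiting drift matrix is positive definite, and large enough if $\alpha=1$. The noise consists of martingale differences with bounded, convergent conditional covariances, subject to a Lindeberg condition. We derive the theorem from two recursive inequalities, one for a distance between characteristic functions and one along sample paths. The argument covers both forms of the Lindeberg condition and both modes of convergence of the bias. No central limit theorem is quoted; the only facts on weak convergence that we use are Lévy's continuity theorem and Slutsky's lemma.

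One index in the printed theorem must be corrected. The factor $\Phi_n$ of the noise has to be $\mathfrak F_n$-measurable, whereas the text asks this only of $\Phi_{n-1}$. Example 3.2 shows that the literal statement is false. The corrected condition is the one Fabian's proof uses when it absorbs $\Phi_n$ into the noise, and it holds in both of his applications. No other hypothesis is strengthened, and his requirement that $\Gamma_n$ be $\mathfrak F_n$-measurable is dropped.

The closest earlier proofs are Fabian's own and its detailed one-dimensional adaptation by Renlund (2011). From them we take the rescaling, the comparison with a recursion having constant drift, and the one-step relation for characteristic functions. Three changes remove most of the remaining work.

(i) The characteristic function is compared directly with that of the limit, which satisfies the same one-step relation. This eliminates the auxiliary sequence of functions, and also the Gaussian special case by which those proofs identify the limit.

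(ii) The difference of characteristic functions is divided by $\|t\|^2$ rather than $\|t\|$. The same inequality then controls second moments, which need no estimate of their own.

(iii) The remainder is bounded by a single scalar majorant, through an inequality that need only hold from a random index on. This replaces Egorov's theorem and Fabian's four successive comparisons, which remove $U_1$, $T_n-T$, $T$ and $\Gamma_n-\Gamma$. Only a cut-off of $\Phi_n$ at a fixed level remains.

The distance in (ii) is a local form of the Fourier metric of Gabetta, Toscani and Wennberg (1995). Treating a limit law as an approximate fixed point is the idea of the contraction method; see Rösler and Rüschendorf (2001). Lemma 2.1 combines a form of Chung's (1954) lemma with a one-sided form of Fabian's Lemma 2.1, and is proved in full.

Another standard route solves the recursion, estimates the remainder, computes the limit of a weighted sum of conditional covariances, and applies a central limit theorem for martingale arrays. See Lelong (2010) and, for related results, Fort (2015) and Zhang (2016). Haque, Wang, Zhang and Maguluri (2026) obtain rates by Stein's method, under stronger assumptions on the noise. The proof below needs neither the solved recursion nor either of these tools.

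Vectors are columns in $R^k$, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm. We write $\chi A$ for the indicator of $A$, $\wedge$ for the minimum, and $E_n$ for conditional expectation given $\mathfrak F_n$. Relations between random quantities hold almost surely unless another mode is named. Throughout, $0<\alpha\le1$ and $a_n=n^{-\alpha}$. A sequence of numbers $h_n\ge0$ is called *negligible* if $h_n\to0$, or if $\alpha=1$ and $n^{-1}\sum_{j\le n}h_j\to0$. Sums and positive multiples of negligible sequences are negligible.

**2. The result.**

**2.1. Lemma.** *Let $0<c\le1$, let $h_n$ be negligible, and let real numbers $x_n$ satisfy*

$$x_{n+1}\le(1-ca_n)x_n+a_nh_n \tag{2.1.1}$$

*for all large $n$. Then $\limsup x_n\le0$.*

**Proof.** Suppose first that $h_n\to0$, and let $\epsilon>0$. For large $n$ we have $h_n\le c\epsilon$, and so $x_{n+1}-\epsilon\le(1-ca_n)(x_n-\epsilon)$. Since $\sum a_n=\infty$, iteration gives $\limsup x_n\le\epsilon$.

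Otherwise $\alpha=1$ and $g_n=(n-1)^{-1}\sum_{j<n}h_j\to0$. Subtracting $g_{n+1}=(1-a_n)g_n+a_nh_n$ from (2.1.1) gives

$$x_{n+1}-g_{n+1}\le(1-ca_n)(x_n-g_n)+a_n(1-c)g_n,$$

and the first case applies to $x_n-g_n$. ∎

**2.2. Theorem** (Fabian). *Let $U_n,V_n,T_n$ be random vectors and $\Gamma_n,\Phi_n$ random $k\times k$ matrices. Let $\mathfrak F_1\subset\mathfrak F_2\subset\cdots$ be $\sigma$-fields such that $\Phi_n$ and $V_{n-1}$ are $\mathfrak F_n$-measurable. Assume that, for non-random $\Gamma,\Phi,T,\Sigma,C$,*

$$\Gamma_n\to\Gamma,\qquad\Phi_n\to\Phi,\qquad T_n\to T\ \text{ or }\ E\|T_n-T\|\to0, \tag{2.2.1}$$

$$E_nV_n=0,\qquad C>\|E_nV_nV_n'-\Sigma\|\to0, \tag{2.2.2}$$

*and that, for every $r>0$,*

$$\sigma_{n,r}^2=E\,\chi\{\|V_n\|^2\ge rn^\alpha\}\|V_n\|^2\quad\text{is negligible.} \tag{2.2.3}$$

*Let $P'\Gamma P=\Lambda$, with $P$ orthogonal and $\Lambda$ diagonal, and let $\lambda$ be the least diagonal entry of $\Lambda$. Given $\beta\ge0$, put $\beta_+=\beta$ if $\alpha=1$ and $\beta_+=0$ otherwise. If $\beta_+<2\lambda$ and*

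$$U_{n+1}=(I-n^{-\alpha}\Gamma_n)U_n+n^{-(\alpha+\beta)/2}\Phi_nV_n+n^{-\alpha-\beta/2}T_n, \tag{2.2.4}$$

*then $n^{\beta/2}U_n$ converges in distribution to the normal law with mean $(\Gamma-\frac12\beta_+I)^{-1}T$ and covariance matrix $PMP'$, where*

$$M^{(ij)}=\frac{(P'\Phi\Sigma\Phi'P)^{(ij)}}{\Lambda^{(ii)}+\Lambda^{(jj)}-\beta_+}. \tag{2.2.5}$$

**Proof.** Put $G=\Gamma-\frac12\beta_+I$, $m=G^{-1}T$, $S=\Phi\Sigma\Phi'$ and $Q=PMP'$. The matrix $S$ is nonnegative definite, $Q$ is symmetric, and (2.2.5) says that

$$GQ+QG'=S. \tag{2.2.6}$$

Fix $c$ with $0<c<1\wedge(\lambda-\frac12\beta_+)$, and write $B_n=I-a_nG$. For large $n$ we have $\|B_n\|=1-a_n(\lambda-\frac12\beta_+)$. By the triangle inequality,

$$G_n\to G\quad\text{implies}\quad\|I-a_nG_n\|\le1-ca_n\ \text{ for all large }n. \tag{2.2.7}$$

The matrices $\Psi_n=\Phi_n\,\chi\{\|\Phi_n-\Phi\|\le1\}$ are $\mathfrak F_n$-measurable, uniformly bounded, and eventually equal to $\Phi_n$. Define

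$$W_n=\Psi_nV_n,\qquad Y_1=0,\qquad Y_{n+1}=B_nY_n+a_n^{1/2}W_n .$$

By (2.2.2), $E_nW_n=0$ and $\sup E\|V_n\|^2<\infty$. Thus $Y_n$ is $\mathfrak F_n$-measurable, centered and square integrable.

*Step 1: $Y_n$ is asymptotically normal $(0,Q)$, and $EY_nY_n'\to Q$.* The sequence

$$h_n=a_n+E\|E_nW_nW_n'-S\|+E\big[\|V_n\|^2\,(1\wedge a_n^{1/2}\|V_n\|)\big]$$

is negligible. Indeed, the second term tends to $0$ by bounded convergence, since $E_nW_nW_n'=\Psi_n(E_nV_nV_n')\Psi_n'$. The third is at most $r^{1/2}\sup_jE\|V_j\|^2+\sigma_{n,r}^2$ for every $r>0$.

Let

$$\varphi_n(t)=Ee^{it'Y_n},\qquad\psi(t)=e^{-t'Qt/2},\qquad q_n(t)=1-\tfrac12a_nt'St.$$

Fix $\tau>0$. The $O$-terms below are uniform in $n$ and in $\|t\|\le\tau$. Apply the Taylor bound $|e^{ix}-1-ix+\frac12x^2|\le x^2(1\wedge|x|)$ to $x=a_n^{1/2}t'W_n$. Since $E_nx=0$ and $\Psi_n$ is bounded, we get $E|E_ne^{ix}-q_n(t)|=O(a_nh_n\|t\|^2)$. Conditioning on $\mathfrak F_n$ therefore gives

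$$\varphi_{n+1}(t)=q_n(t)\,\varphi_n(B_n't)+O(a_nh_n\|t\|^2). \tag{2.2.8}$$

By (2.2.6), $Q=B_nQB_n'+a_nS-a_n^2GQG'$. Hence $\psi$ obeys the same relation:

$$\psi(t)=\psi(B_n't)\,e^{-a_nt'St/2+O(a_n^2\|t\|^2)}=q_n(t)\,\psi(B_n't)+O(a_n^2\|t\|^2). \tag{2.2.9}$$

Now put

$$\Delta_n=\sup_{0<\|t\|\le\tau}\frac{|\varphi_n(t)-\psi(t)|}{\|t\|^2}.$$

For fixed $n$ and $t\to0$, we have $\varphi_n(t)-\psi(t)=\frac12t'(Q-EY_nY_n')t+o(\|t\|^2)$. It follows that

$$\tfrac12\|EY_nY_n'-Q\|\le\Delta_n<\infty. \tag{2.2.10}$$

For large $n$ and all $\|t\|\le\tau$, we have $0\le q_n(t)\le1$ and $\|B_n't\|\le(1-ca_n)\|t\|$. Subtracting (2.2.9) from (2.2.8) then yields

$$\Delta_{n+1}\le(1-ca_n)\Delta_n+O(a_nh_n),$$

so $\Delta_n\to0$ by Lemma 2.1. By (2.2.10), $EY_nY_n'\to Q$; in particular $Q$ is nonnegative definite. As $\tau$ was arbitrary, $\varphi_n\to\psi$ pointwise, and the continuity theorem completes the step.

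*Step 2: with $X_n=(n-1)^{\beta/2}U_n$, the remainder $D_n=X_n-m-Y_n$ tends to $0$ in probability.* Multiply (2.2.4) by $n^{\beta/2}$ and use $(n/(n-1))^{\beta/2}=1+a_n(\frac12\beta_++o(1))$. For $n\ge2$ this gives

$$X_{n+1}=(I-a_nG_n)X_n+a_n^{1/2}\Phi_nV_n+a_nT_n,\qquad\text{where } G_n\to G.$$

As soon as $\Psi_n=\Phi_n$, the noise cancels in $D_{n+1}$. Since $Gm=T$, what remains is

$$D_{n+1}=(I-a_nG_n)D_n+a_n\big[(G-G_n)(Y_n+m)+T_n-T\big].$$

Let $\eta_n=1\wedge\|T_n-T\|$ if $T_n\to T$ almost surely, and $\eta_n=\|T_n-T\|$ otherwise. Put

$$H_n=(1\wedge\|G_n-G\|)\,\|Y_n+m\|+\eta_n .$$

On almost every path the truncations at $1$ are eventually inactive. So by (2.2.7), from some random index on,

$$\|D_{n+1}\|\le(1-ca_n)\|D_n\|+a_nH_n. \tag{2.2.11}$$

Step 1 shows that $E\|Y_n+m\|^2$ is bounded. The Cauchy–Schwarz inequality, bounded convergence and (2.2.1) therefore give $EH_n\to0$.

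Choose a non-random $n_0\ge2$ with $EH_n<\infty$ for $n\ge n_0$, and define the nonnegative variables

$$R_{n_0}=0,\qquad R_{n+1}=(1-ca_n)R_n+a_nH_n\quad(n\ge n_0).$$

Lemma 2.1, applied to $ER_n$, gives $ER_n\to0$. By (2.2.11) the lemma also applies on almost every path to $\|D_n\|-R_n$, with $h_n=0$, and gives $\limsup(\|D_n\|-R_n)\le0$. Hence $D_n\to0$ in probability.

By Slutsky's lemma, $X_n=m+Y_n+D_n$ is asymptotically normal $(m,Q)$. So is $n^{\beta/2}U_n=(n/(n-1))^{\beta/2}X_n$. ∎

**3. Examples and an extension.** Nothing in this section is needed for the proof above. The first example recalls the usual application, and the second justifies the corrected index.

**3.1. Example.** Let $V_n$ satisfy the assumptions of Theorem 2.2, and consider the Robbins–Monro procedure

$$x_{n+1}=x_n-bn^{-\alpha}\big(f(x_n)+V_n\big),\qquad b>0.$$

Suppose that $x_n\to\theta$, that $f$ is a Borel function with $f(\theta)=0$, and that $f$ has a symmetric positive definite derivative $A$ at $\theta$. If $\alpha=1$, suppose also that the eigenvalues of $bA$ exceed $\frac12$. Put $U_n=x_n-\theta$ and

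$$A_n=A+\|U_n\|^{-2}\big(f(x_n)-AU_n\big)U_n',$$

with $A_n=A$ when $U_n=0$. Then $f(x_n)=A_nU_n$ and $A_n\to A$. The theorem applies with $\beta=\alpha$, $\Gamma_n=bA_n$, $\Phi_n=-bI$ and $T_n=0$. Thus $n^{\alpha/2}(x_n-\theta)$ is asymptotically normal $(0,Q)$, where $b(AQ+QA)-\beta_+Q=b^2\Sigma$.

**3.2. Example.** Take $k=\alpha=\beta=1$, $\Gamma_n=1$ and $T_n=U_1=0$. Then (2.2.4) reduces to $nU_{n+1}=\sum_{j\le n}\Phi_jV_j$. With $\Phi_n=1$, the theorem is a Lindeberg central limit theorem for martingales, so Step 1 includes a proof of that result.

Now let the $V_n$ be independent symmetric signs, $\mathfrak F_n=\sigma(V_1,\dots,V_{n-1})$, and $\Phi_n=1+n^{-1/4}V_n$. Then $\Phi_{n-1}$ is $\mathfrak F_n$-measurable, and all the printed hypotheses of Fabian's theorem hold with $\Gamma=\Phi=\Sigma=1$. They would imply a standard normal limit. However,

$$n^{1/2}U_{n+1}=n^{-1/2}\sum_{j\le n}V_j+n^{-1/2}\sum_{j\le n}j^{-1/4}.$$

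The first term has mean $0$ and variance $1$, while the second is at least $n^{1/4}$. Hence $n^{1/2}U_n\to\infty$ in probability.

**3.3. Remark.** It is known that symmetry of the drift matrix is inessential; see Fort (2015), Zhang (2016) and, in Fabian's setting, Hernández Cuevas (2017). The proof above gives this extension as well. Replace the assumptions involving $P,\Lambda,\lambda$ by the condition that all eigenvalues of $G=\Gamma-\frac12\beta_+I$ have positive real part. Then the limit is normal with mean $G^{-1}T$ and covariance matrix $Q=\int_0^\infty e^{-sG}Se^{-sG'}\,ds$.

Indeed, this $Q$ satisfies (2.2.6), and the only other properties of $G$ that we used are invertibility and (2.2.7). The positive definite matrix $L=\int_0^\infty e^{-sG}e^{-sG'}\,ds$ satisfies $GL+LG'=I$. Passing from $U_n$ to $L^{-1/2}U_n$ preserves the hypotheses and replaces $G$ by $\tilde G=L^{-1/2}GL^{1/2}$, for which $\tilde G+\tilde G'=L^{-1}$. Consequently

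$$\|I-a_n\tilde G\|^2\le1-a_n\|L\|^{-1}+a_n^2\|\tilde G\|^2,$$

and (2.2.7) holds for $\tilde G$ with any $0<c<1\wedge(2\|L\|)^{-1}$.

## References

[1] Chung, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.* **25** 463–483.

[2] Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* **39** 1327–1332.

[3] Fort, G. (2015). Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM Probab. Statist.* **19** 60–80.

[4] Gabetta, E., Toscani, G. and Wennberg, B. (1995). Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation. *J. Statist. Phys.* **81** 901–934.

[5] Haque, S. U., Wang, Z., Zhang, Z. and Maguluri, S. T. (2026). How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.

[6] Hernández Cuevas, K. (2017). *Cyclic Stochastic Optimization: Generalizations, Convergence, and Applications in Multi-Agent Systems.* arXiv:1707.06700.

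[7] Lelong, J. (2010). Asymptotic normality of randomly truncated stochastic algorithms. arXiv:1003.4183.

[8] Renlund, H. (2011). Limit theorems for stochastic approximation algorithms. arXiv:1102.4741.

[9] Rösler, U. and Rüschendorf, L. (2001). The contraction method for recursive algorithms. *Algorithmica* **29** 3–33.

[10] Zhang, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Ann. Appl. Probab.* **26** 3630–3658.
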